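\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lemma}[thrm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Nmin}{\widehat N_{\min}}
\newcommand{\sat}{m_{\mathrm{sat}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{The largest neighborhood and the dimension jump of a Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the slope heuristics for selecting the neighborhood of a stationary Gaussian field on a torus. Users of this method are advised to add huge neighborhoods to the collection so that the dimension jump becomes visible. We ask whether the location of the jump depends on how huge they are, and we prove that it does. If the collection goes up to the whole lattice, the selected dimension makes one almost total jump, located at twice the conditional variance, and the resulting estimator is asymptotically efficient. If the collection stops at any fixed fraction of the lattice, the minimal penalty is the same, but no macroscopic jump occurs there. When the fraction is close to one, a large jump occurs at a wrong place. The proofs rest on a sharp inequality of independent interest: for any set of lags, the expected inverse of the circular sample autocovariance matrix of a complex Gaussian white noise is at most that of a Wishart matrix.
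\end{abstract}

\section{Introduction}

We consider $n$ independent observations of a centered stationary Gaussian field on a $p\times p$ torus. The number $n$ is fixed, and $n=1$ is the case of main interest. One can estimate the distribution of the field by fitting a Gaussian Markov random field (GMRF), provided that a neighborhood $m$ has been chosen. Guyon and Yao \cite{GY} studied the identification of a true neighborhood. Verzelen \cite{Va} aimed instead at a small risk, and proved oracle inequalities for penalized conditional least squares (CLS).

His penalty is $Nd_m/(np^2)$, where $d_m$ is the number of parameters. In \cite{Vb}, he calibrates $N$ by the slope heuristics of Birg\'e and Massart \cite{BM}: one locates the largest jump of the selected dimension as $N$ varies, and doubles this value. The justification in \cite{Vb} is partial. It concerns estimators with an additional eigenvalue constraint, and it leaves a gap between the values of $N$ that overfit and those that are safe. The same paper recommends putting huge neighborhoods in the collection to make the jump easier to detect. These neighborhoods are not meant to be selected. \emph{Does the outcome depend on how huge they are?}

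In Gaussian regression on a fixed design, it does not. The expected contrast of the unbiased models is exactly linear in the dimension, so all large models reveal the same slope \cite{BM,Ar}. The heuristics has also been established for heteroscedastic regression \cite{AM,Sa,NS}, for models whose dimension is negligible with respect to the sample size. It has been studied for discrete random fields \cite{LT} and used for regression with dependent errors \cite{CDM,CDM2}. We refer to Arlot \cite{Ar} for a survey. These works do not cover a neighborhood that fills a positive fraction of the lattice. In that regime the empirical Gram matrix is far from its mean. For circulant designs in dimension one, Onatski and Kargin \cite{OK} prove that its smallest eigenvalue even tends to zero.

Let $\sigma^2$ be the variance of the field at a node given all the other nodes. Our contribution is as follows.
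\begin{itemize}
\item When all disc neighborhoods are used, the selected dimension falls in a single jump from $(1-o(1))p^2/2$ to $o(p^2)$. The location of the jump tends to $2\sigma^2$.
\item With this collection, the algorithm of \cite{Vb} is asymptotically as good as the best neighborhood, with leading constant one. No eigenvalue constraint or bound on the dimension is needed.
\item When the collection stops at a fraction $a\in(0,1)$ of the lattice, the critical value is still $2\sigma^2$, but the transition there is continuous. For $a$ close to one, the largest jump is macroscopic and its location stays away from $2\sigma^2$.
\end{itemize}
The explanation is geometric. The minimal contrast is not linear in the dimension. However, its tangent at the origin passes exactly through the point given by the saturated neighborhood, and the curve lies strictly above this line in between. We derive the last fact from a nonasymptotic inequality on Gram matrices with Gamma weights, which is new to our knowledge.

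Section \ref{s2} recalls the procedure. The inequality and the shape of the contrast are given in Section \ref{s3}, and their consequences for the slope heuristics in Section \ref{s4}. Section \ref{s5} discusses the scope of the results. Section \ref{s6} contains the proofs.

We end with some notation. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbol $\preceq$ is the order on Hermitian matrices, $e_i$ is a canonical basis vector, and $\iota^2=-1$. The letter $L$ denotes constants that may change from line to line. They may depend on $n$ and on the constants in the assumptions, but not on $p$ or $m$.

\section{Neighborhood selection on a torus}\label{s2}

\subsection{Description of the procedure}

Let $\Lambda=(\Z/p\Z)^2$, with toroidal Euclidean norm $|\cdot|_t$. Let $\Theta$ be the space of real functions $\theta'$ on $\Lambda$ with $\theta'[0]=0$ and $\theta'[x]=\theta'[-x]$, and put $C(\theta')[x,y]=\theta'[y-x]$. The observations ${\bf X}_1,\dots,{\bf X}_n$ have the positive definite covariance $\Sigma=\sigma^2(I-C(\theta))^{-1}$, with $\theta\in\Theta$. The CLS contrast and the prediction loss are
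\begin{align*}
\gamma(\theta')&=\frac1{np^2}\sum_{i=1}^n\sum_{x\in\Lambda}\Big({\bf X}_i[x]-\sum_{y}\theta'[y]{\bf X}_i[x+y]\Big)^2,\\
l(\theta',\theta)&=\frac1{p^2}\tr\big[C(\theta'-\theta)\,\Sigma\, C(\theta'-\theta)\big].
\end{align*}

The nested collection $\M_1$ consists of the discs $\{x\ne0:|x|_t\le r\}$, $r\geq 0$. Its largest element is the saturated neighborhood $\sat=\Lambda\setminus\{0\}$. The elements of $\Theta$ supported in $m$ form a space $\Theta_m$ of dimension $d_m$. The estimator $\widehat\theta_m$ minimizes $\gamma$ over $\{\theta'\in\Theta_m: I-C(\theta')\succeq0\}$. We measure the size of $m$ by
\[a_m=2d_m/p^2,\]
which is the fraction of the lattice covered by $m$, up to $O(p^{-2})$. For $a\in(0,1)$, we put $\M^{(a)}=\{m\in\M_1:a_m\le a\}$ and we call $m(a)$ its largest element. Then $a_{m(a)}\to a$.

Given a collection $\M$ and $N>0$, let $\widehat m(N)$ be the smallest minimizer over $\M$ of
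\[\gamma(\widehat\theta_m)+N\frac{d_m}{np^2}.\]
The step function $N\mapsto d_{\widehat m(N)}$ is nonincreasing. Algorithm 4.1 of \cite{Vb} finds the location $\Nmin$ of its largest jump and returns $\widetilde\theta=\widehat\theta_{\widehat m(2\Nmin)}$.

The following assumption, where $s\ge0$, says that the fields on the growing tori come from one field on the plane.

\medskip\noindent
$(\mathbb H_s)$: \emph{The number $\sigma^2$ is fixed. There is a fixed even function $\theta^\infty$ on $\Z^2$ with $\theta^\infty[0]=0$,
\[\sum_{x\neq0}|x|^s|\theta^\infty[x]|<\infty\qquad\text{and}\qquad\min_{\omega}\Big(1-\sum_x\theta^\infty[x]\cos(\omega\cdot x)\Big)>0,\]
such that $\theta[x]=\theta^\infty[x]$ for $|x|_\infty<p/2$ and $\theta$ vanishes at the other nodes.}

\subsection{Spectral form of the criterion}

For a function $F$ on $\Lambda$, write $\av F=p^{-2}\sum_kF(k)$ and $\|F\|_j=\av{|F|^j}^{1/j}$. The \emph{spectrum} of $F$ is the set of $x$ for which $e^{2\iota\pi k\cdot x/p}$ occurs in its Fourier expansion. Let $V_m$ be the space of real even functions with spectrum in $m$. The eigenvalues of $I-C(\theta')$ are
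\[g_{\theta'}(k)=1-\sum_x\theta'[x]\cos(2\pi k\cdot x/p),\qquad k\in\Lambda,\]
with orthonormal eigenvectors $x\mapsto p^{-1}(\cos+\sin)(2\pi k\cdot x/p)$. We put $g_0=g_\theta$, so that $\av{g_0}=1$. The mean square of the $k$-th coordinates of the ${\bf X}_i$ in this basis is $\sigma^2u_k/g_0(k)$, where the $u_k$ are independent $\chi^2_n/n$ variables. With $w_k=(u_k+u_{-k})/2$, we obtain
\begin{equation}\label{spec}
\gamma(\theta')=\sigma^2\av{w\,g_{\theta'}^2/g_0},\qquad l(\theta',\theta)=\sigma^2\av{(g_{\theta'}-g_0)^2/g_0}.
\end{equation}
We also write $\gamma(g_{\theta'})$ for $\gamma(\theta')$. Thus $\widehat\theta_m$ minimizes $\gamma(g)$ over the nonnegative $g\in1+V_m$.

Let $\mathcal G_n$ be the Gamma law with shape $n$ and mean one. The weights $w_k$ are independent across the pairs $\{k,-k\}$. They have law $\mathcal G_n$, except at the \emph{real frequencies} $k=-k$, of which there are at most four.

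\section{Theoretical results}\label{s3}

\subsection{An inverse Wishart bound}

\begin{thrm}\label{twish}
Let $M\ge2$ and let $A$ be a complex matrix with $M$ rows and $\alpha M$ orthonormal columns, with $0<\alpha<n$. Assume that $P=AA^*$ commutes with a transitive group of permutation matrices. Let $W$ be diagonal with independent entries of law $\mathcal G_n$. Then
\[\E\big[(A^*WA)^{-1}\big]\preceq\Big(1-\frac\alpha n\Big)^{-1}\Big(1+\frac{\delta^2(1-\alpha)^6}{16n^2}\Big)^{-1}I,\qquad\text{where }\ \delta=\min_{i\ne j}\big(\alpha^2-|P_{ij}|^2\big).\]
\end{thrm}

Taking characters of a group as the columns of $A$, and the periodogram as $W$, gives the following statement.

\begin{cor}\label{cor}
Let $Y_1,\dots,Y_n$ be independent standard complex Gaussian white noises on an abelian group of order $M$. Let $D$ be a nonempty subset with $|D|<nM$, and put $\widehat\Sigma_D[x,y]=(nM)^{-1}\sum_{i,t}\overline{Y_i[t+x]}\,Y_i[t+y]$ for $x,y\in D$. Then
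\[\E\big[\widehat\Sigma_D^{-1}\big]\preceq\frac{nM}{nM-|D|}\,I .\]
\end{cor}

The right-hand side is the mean inverse of the sample covariance of $nM$ \emph{independent} standard complex Gaussian vectors. In this sense, overlapping windows are at least as good as independent ones. Equality holds when $D$ is a subgroup, because the eigenvalues of $\widehat\Sigma_D$ are then averages of $M/|D|$ weights. The number $\delta$ measures how far $D$ is from being contained in a coset of a proper subgroup. For a disc that covers a fixed fraction of the torus, it stays bounded away from zero.

\subsection{The contrast of large neighborhoods}

We define $H(m)$ by
\[\gamma(\widehat\theta_m)=\sigma^2\Big[1-\frac{a_m}n+\frac{H(m)}n\Big].\]
It measures the height of the minimal contrast above the line $d\mapsto\sigma^2-2\sigma^2d/(np^2)$.

\begin{thrm}\label{tlow}
Let $\theta$ depend on $p$ in any way, and assume that the eigenvalues of $I-C(\theta)$ are bounded by a constant $\rho$. There is a numerical constant $c_0>0$ such that, w.h.p.,
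\[H(m)\ge\frac{c_0}n\,a_m^6(1-a_m)_+^7-Lp^{-1/20}\qquad\text{for all }m\in\M_1 .\]
\end{thrm}

Here $\rho$ only concerns the true field. It is not used by the estimators, and it exists under $(\mathbb H_0)$. The next result shows that the contrast touches the line at both ends, and that it is tangent to it at the origin.

\begin{prte}\label{pup}
Assume $(\mathbb H_0)$ and let $m^\circ$ be the disc of radius $\sqrt p$.
\begin{enumerate}
\item[(i)] $H(m^\circ)$ and $H(\sat)$ tend to zero in probability.
\item[(ii)] Let $\epsilon>0$. If $a\in(0,1)$ is close enough to $0$ or to $1$, then $H(m(a))\le\epsilon a$ w.h.p.
\end{enumerate}
\end{prte}

The two ends are governed by different features of a variable $w$ of law $\mathcal G_n$. The initial slope is given by $\var(w)=1/n$, and the total decrease by $1-1/\E(w^{-1})$. For the Gamma law, these numbers coincide.

\section{Slope heuristics}\label{s4}

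We first take the complete collection.

\begin{thrm}\label{tfull}
Assume $(\mathbb H_0)$ and take $\M=\M_1$. For any $\tau\in(0,1/4)$, w.h.p.,
\[\Big|\frac{\Nmin}{2\sigma^2}-1\Big|\le\tau,\qquad a_{\widehat m(N)}>1-\tau\ \text{ for all }N<\Nmin,\qquad a_{\widehat m(N)}<\tau\ \text{ for all }N>\Nmin .\]
\end{thrm}

Almost the whole range of dimensions is therefore crossed at one value of $N$. This is stronger than what holds in Gaussian regression, where the fall may split into several nearby jumps (see \cite{Ar}, Sect.~2.5). The picture changes when the collection is truncated.

\begin{thrm}\label{ttrunc}
Assume $(\mathbb H_0)$ and take $\M=\M^{(a)}$ with $a\in(0,1)$.
\begin{enumerate}
\item[(i)] For any $\tau\in(0,a)$ there is $c>0$ such that, w.h.p.,
\[a_{\widehat m(N)}\ge c\ \text{ for all }N\le2\sigma^2(1-\tau),\qquad a_{\widehat m(N)}<\tau\ \text{ for all }N\ge2\sigma^2(1-c).\]
\item[(ii)] If $a$ is close enough to one, there is $c>0$ such that, w.h.p., the largest jump of $d_{\widehat m(N)}$ exceeds $p^2/4$ and
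\[\frac34\le\frac{\Nmin}{2\sigma^2}\le1-c .\]
\end{enumerate}
\end{thrm}

By (i), the selected dimension is of order $p^2$ below $2\sigma^2$ and is $o(p^2)$ above it. The minimal penalty is thus $2\sigma^2d_m/(np^2)$ for every $a$. However, any jump of order $p^2$ occurs strictly earlier. The usual alternative rule, which takes the first $N$ at which the dimension falls below a fixed proportion of its maximum, is inconsistent for every $a\in(0,1)$. By (ii), a very clear jump is no guarantee of a correct calibration.

We now turn to the loss. Define
\[B_m=\min_{\theta'\in\Theta_m}l(\theta',\theta),\qquad R_m=B_m+\frac{\sigma^2a_m}n,\qquad R^*=\min_{m\in\M_1}R_m .\]

\begin{thrm}\label{teff}
Assume $(\mathbb H_s)$ for some $s>1$, and that $\theta^\infty$ has infinite support. If $\M=\M_1$, then
\begin{equation}\label{eff}
\frac{l(\widetilde\theta,\theta)}{\min_{m\in\M_1}l(\widehat\theta_m,\theta)}\longrightarrow1\quad\text{in probability.}
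\end{equation}
More generally, let $\M$ be $\M_1$ or $\M^{(a)}$. Let $\lambda$ be a random variable that lies w.h.p.\ in a fixed compact subset of $(1,\infty)$. Then $\widehat m=\widehat m(2\sigma^2\lambda)$ minimizes $B_m+(\lambda-1)\sigma^2a_m/n$ up to a factor $1+o_P(1)$, and
\[l(\widehat\theta_{\widehat m},\theta)=(1+o_P(1))R_{\widehat m},\qquad\min_{m\in\M}l(\widehat\theta_m,\theta)=(1+o_P(1))R^* .\]
\end{thrm}

The infinite support means that the field is not a GMRF with a finite neighborhood. It is the analogue of Shibata's condition \cite{Sh} for autoregressions.

The second part gives the cost of a misplaced jump. Suppose that $B_m\sim b\,d_m^{-\beta}$ whenever $d_m\to\infty$ with $d_m\le p$. In the setting of Theorem \ref{ttrunc}(ii), the number $x=\Nmin/\sigma^2-1$ lies w.h.p.\ in $[1/2,1-2c]$. The ratio in (\ref{eff}) is then
\[\frac{x^{\beta/(1+\beta)}+\beta x^{-1/(1+\beta)}}{1+\beta}+o_P(1),\]
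which stays bounded away from one.

\section{Discussion}\label{s5}

The huge neighborhoods that are added to reveal the jump also decide where it occurs. Going up to the saturated neighborhood gives the right value, and stopping slightly before it does not. The saturated contrast is cheap to compute, since it is the harmonic mean of the periodogram.

Our results have several limits. They concern the torus and the anisotropic models, and Section \ref{s4} is asymptotic. For $n=1$, the saturated contrast tends to zero only at a logarithmic rate, so that $\Nmin$ converges slowly. We have not optimized the exponents in Theorem \ref{tlow}. Finally, when $a$ is small, all the jumps may be of size $o(p^2)$, and we do not determine where the largest of them lies.

\section{Proofs}\label{s6}

By scaling, we take $\sigma^2=1$. Under $(\mathbb H_0)$, we have $1/L\le g_0\le L$ for large $p$. We often use that $\max_kw_k\le L\log p$ w.h.p. We also use Whittle's inequalities \cite{Wh}. They state that, for a vector $\xi$ of independent centered variables whose moments of each order are uniformly bounded, and for $j\geq2$,
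\begin{equation}\label{whittle}
\E|b^T\xi|^j\le L_j|b|^j,\qquad\E\big|\xi^TS\xi-\E\,\xi^TS\xi\big|^j\le L_j\tr(S^TS)^{j/2}.
\end{equation}

\subsection{Proof of Theorem \ref{twish}}

Integration by parts is the classical route to inverse Wishart moments \cite{Ha}, and the link between expected inverses and leverage scores is used in \cite{Mo}. The new step is the correlation inequality of Lemma \ref{lcov}.

For $\varepsilon\ge0$ and $W=\mathrm{diag}(w)$, put
\[K=K(w)=A(A^*WA+\varepsilon I)^{-1}A^*,\qquad h_i=w_iK_{ii},\qquad\omega_{ij}=w_iw_j|K_{ij}|^2 .\]
We have $PWK=P-\varepsilon K$, $KWK=K-\varepsilon K^2$ and $\partial_jK_{ik}=-K_{ij}K_{jk}$. It follows that $0\le h_i\le1$ and
\begin{equation}\label{lev}
\sum_ih_i\le\alpha M,\qquad\sum_j\omega_{ij}\le h_i,\qquad w_j\partial_jh_i={\bf 1}_{i=j}h_i-\omega_{ij}.
\end{equation}
The two inequalities in (\ref{lev}) are equalities when $\varepsilon=0$. When $\varepsilon>0$, the functions $h_i$ and $K_{ij}$ are bounded and have bounded gradients. By transitivity, $P_{ii}=\alpha$ and the law of $(h_i,K_{ii})$ does not depend on $i$.

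\begin{lemma}\label{lcov}
For $\varepsilon>0$, the number $c_\varepsilon=-\cov(h_i,K_{ii})$ is nonnegative. Moreover,
\[\liminf_{\varepsilon\to0}c_\varepsilon\ge\frac{\alpha\delta^2(1-\alpha)^6}{8n}.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{twish}]
Fix $\varepsilon>0$. Integration by parts for $\mathcal G_n$ reads
\begin{equation}\label{stein}
\E[w_iF]=\E F+n^{-1}\E[w_i\partial_iF].
\end{equation}
Put $\beta=\E[w_iK_{ii}^2]$, $\alpha'=\E h_i\le\alpha$ and $x_0=1-\alpha/n$. With $F=K_{ii}$, we get $\alpha'=\E K_{ii}-\beta/n$. On the other hand, $\beta=\alpha'\E K_{ii}-c_\varepsilon$. Hence
\[0\le\beta=\frac{\alpha'^2-c_\varepsilon}{1-\alpha'/n}\le\frac{\alpha^2-c_\varepsilon}{x_0}.\]
Let $b$ be a unit vector in the range of $P$, and put $y=Kb$ and $r=\E[b^*Kb]$. We have $b^*Wy\le1$, $\sum_iw_i|y_i|^2\le b^*Kb$ and $\partial_iy_i=-K_{ii}y_i$. By (\ref{stein}) and the Cauchy--Schwarz inequality,
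\[1\ge\E[b^*Wy]=r-\frac1n\sum_i\overline{b_i}\,\E[w_iK_{ii}y_i]\ge r-\frac{\sqrt{\beta r}}n .\]
Thus $x=1/r$ satisfies
\[1-x\le\frac\alpha n\sqrt{\Big(1-\frac{c_\varepsilon}{\alpha^2}\Big)\frac x{x_0}}\le\frac\alpha{2n}\Big(1-\frac{c_\varepsilon}{\alpha^2}+\frac x{x_0}\Big).\]
This rearranges into $(x/x_0-1)\big(1-\alpha/(2n)\big)\ge c_\varepsilon/(2\alpha n)$. As $c_\varepsilon\geq0$, we obtain $x\ge x_0\big(1+c_\varepsilon/(2\alpha n)\big)$. We conclude by letting $\varepsilon\to0$, with Lemma \ref{lcov} and monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lcov}]
\emph{A covariance formula.} Write $w_j=|z_j|^2/(2n)$ with $z_j$ standard Gaussian in $\mathbb R^{2n}$. If $(T_t)$ is the Ornstein--Uhlenbeck semigroup, then $\cov(F,G)=\int_0^\infty\E[\nabla F\cdot\nabla T_tG]\,dt$; see \cite{BGL,HPS}. Put $s=1-e^{-2t}$. By the Poisson mixture form of the noncentral $\chi^2$ law, $T_tG(w)=\E[G(w^s)\mid w]$. Here, independently over $j$, the variable $w^s_j$ is Gamma with scale $s/n$ and shape $n+N_j$, and $N_j$ is Poisson with mean $nw_j(1-s)/s$.

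The derivative of a Poisson expectation with respect to the mean is the expected first difference. Raising the shape by one amounts to adding $\tau=s\mathcal E/n$, where $\mathcal E$ is an independent standard exponential variable. Therefore
\[\partial_jT_tG(w)=\frac{n(1-s)}s\,\E\big[G(w^s+\tau e_j)-G(w^s)\mid w\big].\]
Since $\nabla F\cdot\nabla T_tG=(2/n)\sum_jw_j\,\partial_jF\,\partial_jT_tG$ and $dt=ds/(2(1-s))$, we get
\begin{equation}\label{covf}
\cov(F,G)=\int_0^1\sum_j\E\Big[w_j\partial_jF(w)\,\big(G(w^s+\tau e_j)-G(w^s)\big)\Big]\frac{ds}s .
\end{equation}

\emph{The sign.} Let $K'=K(w^s)$. By the Sherman--Morrison formula,
\[\Delta_{ij}:=K_{ii}(w^s)-K_{ii}(w^s+\tau e_j)=\frac{\tau|K'_{ij}|^2}{1+\tau K'_{jj}}\ge0 .\]
Apply (\ref{covf}) to $F=h_i$ and $G=K_{ii}$, sum over $i$, and use (\ref{lev}) and the symmetry of $\omega$. This gives
\[Mc_\varepsilon\ge\int_0^1\sum_{i<j}\E\big[\omega_{ij}(w)\,(\Delta_{ii}+\Delta_{jj}-\Delta_{ij}-\Delta_{ji})\big]\frac{ds}s .\]
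Let $\mathcal D_{ij}=K_{ii}K_{jj}-|K_{ij}|^2\ge0$, and put $x=K'_{ii}$, $y=K'_{jj}$. Then
\[\Delta_{ii}+\Delta_{jj}-\Delta_{ij}-\Delta_{ji}=\frac{\tau(x-y)^2}{(1+\tau x)(1+\tau y)}+\frac{\tau\mathcal D_{ij}(w^s)}{1+\tau x}+\frac{\tau\mathcal D_{ij}(w^s)}{1+\tau y}.\]
The Sherman--Morrison formula also gives $\mathcal D_{ij}(w^s)/(1+\tau x)=\mathcal D_{ij}(w^s+\tau e_i)$. Hence
\begin{equation}\label{gap}
Mc_\varepsilon\ge\frac1n\int_0^1\sum_{i\ne j}\E\big[\omega_{ij}(w)\,\mathcal E\,\mathcal D_{ij}(w^s+\tau e_i)\big]\,ds\ \ge0 .
\end{equation}

\emph{The lower bound.} We may assume $\alpha<1$. By Fatou's lemma, it suffices to bound the integral in (\ref{gap}) from below when $\varepsilon=0$, which we now assume. Let $S=A^*WA$ and $\Gamma_i(w)=(PWP)_{ii}=\sum_kw_k|P_{ik}|^2$. Note that $\sum_k|P_{ik}|^2=\alpha$. Apply the inequality $|\det U^*V|^2\le\det(U^*U)\det(V^*V)$ to $U=S^{-1/2}A^*(e_i,e_j)$ and $V=S^{1/2}A^*(e_i,e_j)$. We get
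\[\delta^2\le\mathcal D_{ij}\,\Gamma_i\Gamma_j\le\mathcal D_{ij}\,(\Gamma_i+\Gamma_j)^2/4 .\]
Let $\nu$ be the measure $\omega_{ij}(w)\mathcal E\,d\mathbb P\,ds$, summed over $i\ne j$. As $\sum_{j\ne i}\omega_{ij}=h_i(1-h_i)$, its mass is $Mv$, with $v=\E[h_i(1-h_i)]$. Let $\overline\Gamma$ be the value of $(\Gamma_i+\Gamma_j)/2$ at $w^s+\tau e_i$. We have
\[\E[\mathcal E\,(w^s+\tau e_i)_k\mid w]\le(1-s)w_k+3s,\]
so that
\[\int\overline\Gamma\,d\nu\le\frac12\sum_i\E\big[h_i(1-h_i)(\Gamma_i(w)+3\alpha)\big]\le\frac{M\alpha}2 .\]
By Jensen's inequality, $\int\overline\Gamma^{-2}d\nu\ge(Mv)^3/(M\alpha/2)^2$. Hence $\liminf c_\varepsilon\ge4\delta^2v^3/(n\alpha^2)$.

It remains to bound $v$. The number $1/K_{ii}$ is the minimum of $\sum_kw_k|f_k|^2$ over the $f$ in the range of $P$ with $f_i=1$. Thus $1/K_{ii}=w_i+t_i$ with $t_i\geq 0$ independent of $w_i$. The choice $f=Pe_i/\alpha$ gives $\E t_i\le(1-\alpha)/\alpha$. Since $(1-h_i)^2=h_i(1-h_i)t_i/w_i$, H\"older's inequality yields
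\[(1-\alpha)^3\le\big[\E(1-h_i)^{2/3}\big]^3\le v\,\big[\E\sqrt{t_i/w_i}\big]^2\le v\,\frac{\pi(1-\alpha)}\alpha .\]
We used $\E w_i^{-1/2}\le\sqrt\pi$, which holds by convexity because $w_i$ is an average of standard exponential variables. So $v\ge\alpha(1-\alpha)^2/\pi$, and the lemma follows from $\pi^3<32$.
\end{proof}

\subsection{Proof of Theorem \ref{tlow}}

Theorem \ref{twish} does not apply directly to (\ref{spec}), because $g_0$ varies and $w$ is even. We apply it on small boxes of frequencies and glue the solutions of the dual problems. This kind of gluing is customary in stochastic homogenization \cite{JKO}.

Let $q=\lfloor p^{1/4}\rfloor$ and $\eta=p^{-1/20}$. For a multiple $r$ of $\eta$ in $(0,1]$, put
\[D=\{x\in(\Z/q\Z)^2:|x|_t\le(r+\eta)q\},\qquad\alpha=|D|/q^2 .\]
Let $P$ be the orthogonal projection on the functions on $(\Z/q\Z)^2$ with spectrum in $D$. It is real, it commutes with translations, and it fixes the constant function ${\bf 1}$. We call $r$ \emph{admissible} if $\alpha<n$. In that case we define $K$ as in the previous proof, with $\varepsilon=0$, and we put $\mu_r=q^{-2}\E[{\bf 1}^TK{\bf 1}]$. By Jensen's inequality, $\mu_r\ge1$.

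\begin{lemma}\label{lglue}
W.h.p., for all admissible $r$ and all discs $m$ of radius at most $rp$, we have $\gamma(\widehat\theta_m)\ge[(1+4\eta)\mu_r]^{-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{tlow}]
We first bound $\delta$. Let $\ell$ be the largest even integer not exceeding $q\min(r+\eta,1/2)$. The set $D$ contains an $\ell\times\ell$ square, and $(\ell/q)^2$ is at least a numerical constant times $\alpha$. For $k\ne0$,
\[\alpha^2-P_{0k}^2=q^{-4}\sum_{x,y\in D}\big[1-\cos(2\pi k\cdot(x-y)/q)\big]\ge(\ell/q)^4\big[1-F(k_1)^2F(k_2)^2\big],\]
where $F(j)=|\ell^{-1}\sum_{x=1}^\ell e^{2\iota\pi jx/q}|$. If $q/\ell\le|j|\le q/2$, then $F(j)\le q/(2\ell|j|)\le1/2$. If $1\le|j|<q/\ell$, pairing $x$ with $x+\ell/2$ gives $1-F(j)^2\ge\sin^2(\pi j\ell/(2q))\ge(\ell/q)^2$. Hence $\delta\ge(\ell/q)^6$, and Theorem \ref{twish} yields
\[\mu_r^{-1}\ge1-\alpha/n+c_0\,\alpha^6(1-\alpha)^7/n^2 .\]
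Given $m$, take the smallest $r$ such that $m$ lies in the disc of radius $rp$. Counting lattice points gives $|\alpha-a_m|\le L\eta$. If $r$ is admissible, the result follows from Lemma \ref{lglue}. Otherwise $n=\alpha=1$, and it follows from $\gamma\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lglue}]
We view functions on $\Lambda$ as periodic functions on $\Z^2$, and we put $\Lambda^*=(-p/2,p/2]^2\cap\Z^2$. Choose disjoint $q\times q$ boxes $Q_1,Q_2,\dots$ in $[q,p/2-q]\times(-p/2,p/2)$ such that the boxes $\pm Q_b$ cover all but $Lpq$ points of $\Lambda^*$. The weights in $\bigcup_bQ_b$ are independent with law $\mathcal G_n$.

\emph{Local dual solutions.} Fix an admissible $r$. Identify $Q_b$ with $(\Z/q\Z)^2$ by reduction modulo $q$, and let $J_b=WK{\bf 1}$ be computed from the weights in $Q_b$. Extend $J_b$ to a $q$-periodic function on $\Z^2$. Since $PJ_b={\bf 1}$, the spectrum of $J_b-1$ does not meet $D$. Moreover, $\sum_{k\in Q_b}J_b(k)^2/w_k={\bf 1}^TK{\bf 1}$. By translation invariance,
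\begin{equation}\label{site}
\E[J_b(k)^2/w_k]=\mu_r\qquad\text{for all }k\in Q_b .
\end{equation}
For $k\in\Lambda^*$, let $J^{(k)}$ be $J_b$ if $k\in Q_b$, $J_b(-\,\cdot)$ if $k\in-Q_b$, and $1$ if $k$ is not covered.

\emph{Gluing.} Let $\Phi\ge0$ be a Schwartz function on $\mathbb R^2$ with integral one, whose Fourier transform is supported in the unit disc. Put $\phi(j)=\eta^2\Phi(\eta j)$ for $j\in\Z^2$. By Poisson summation, $\sum_j\phi(j)=1$, and $\sum_j\phi(j)e^{2\iota\pi j\cdot y}=0$ when $\mathrm{dist}(y,\Z^2)>\eta$.

Let $g\in1+V_m$, where $m$ has radius at most $rp$. Then $g\,(J^{(k)}-1)$ is a combination of exponentials of this kind. Therefore
\[1=\av g=p^{-2}\sum_{k\in\Lambda^*}\sum_{j\in\Z^2}\phi(j)\,g(k+j)\,J^{(k)}(k+j).\]
By the Cauchy--Schwarz inequality, $1\le\gamma(g)\,U$, where
\[U=p^{-2}\sum_{k\in\Lambda^*}\sum_{j\in\Z^2}\phi(j)\,g_0(k+j)\,\frac{J^{(k)}(k+j)^2}{w_{k+j}} .\]
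It suffices to prove that w.h.p.\ $U\le(1+4\eta)\mu_r$ for all admissible $r$.

\emph{A good event.} Let $\Omega$ be the event on which:
\begin{itemize}
\item all the weights lie in $[p^{-3},L\log p]$, and those at the real frequencies exceed $1/p$;
\item in each box, the second smallest weight exceeds $p^{-4/3}$, and so does the smallest if $n\ge2$.
\end{itemize}
This event does not depend on $r$. Since $\mathcal G_n([0,x])\le Lx^n$, a union bound gives $\mathbb P(\Omega)\to1$. For instance, the condition on the second smallest weights fails with probability at most $Lp^2q^2p^{-8/3}\le Lp^{-1/6}$.

If $PJ={\bf 1}$, then ${\bf 1}^TK{\bf 1}=J^TK{\bf 1}$, and the Cauchy--Schwarz inequality gives ${\bf 1}^TK{\bf 1}\le\sum_kJ(k)^2/w_k$. When $\alpha<1$, take $J={\bf 1}-(I-P)e_{k^*}/(1-\alpha)$, where $k^*$ carries the smallest weight of the box. Then $|J|\le2$ and $J(k^*)=0$. When $\alpha=1$, we have $n\ge2$ and we take $J={\bf 1}$. In both cases, on $\Omega$,
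\begin{equation}\label{crude}
\sum_{k\in Q_b}J_b(k)^2/w_k\le4q^2p^{4/3}\qquad\text{for all }b .
\end{equation}

\emph{Bound on $U$.} Write $U=U_1+U_2+U_3$. The sum $U_1$ contains the terms for which $k$ and $k+j$ lie in the same box. The sum $U_2$ contains the other terms with $|j|_\infty<q$, and $U_3$ those with $|j|_\infty\ge q$.

We have $U_1\le2p^{-2}\sum_bY_b$, where the variables $Y_b=\sum_{k\in Q_b}g_0(k)J_b(k)^2/w_k$ are independent. On $\Omega$, they are at most $T=4\rho q^2p^{4/3}$. By (\ref{site}) and $\av{g_0}=1$, the variable $2p^{-2}\sum_b(Y_b\wedge T)$ has mean at most $\mu_r$ and variance at most $2p^{-2}T\mu_r$. Chebyshev's inequality gives
\begin{equation}\label{u1}
\mathbb P\big(\Omega,\ U_1>(1+\eta)\mu_r\big)\le Lp^{-1/6}\eta^{-2}.
\end{equation}

Consider a term of $U_2$ for which $k$ belongs to a box $Q$. By the position of the boxes, $k+j$ is not a real frequency and is not congruent modulo $p$ to a point of $\pm Q$. So $w_{k+j}$ is independent of $J^{(k)}$. By (\ref{site}) and the periodicity of $J^{(k)}$,
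\[\E\Big[{\bf 1}_\Omega\frac{J^{(k)}(k+j)^2}{w_{k+j}}\Big]\le L\mu_r\log p\ \E\Big[\frac{{\bf 1}\{w_{k+j}\ge p^{-3}\}}{w_{k+j}}\Big]\le L\mu_r\log^2p .\]
The same bound holds when $k$ is not covered, unless $k+j$ is a real frequency. Those exceptional terms contribute at most $L/p$ on $\Omega$. For a given $j$, at most $L(pq+p^2|j|/q)$ values of $k$ occur in $U_2$. As $\sum_j\phi(j)|j|\le L/\eta$, Markov's inequality gives
\begin{equation}\label{u2}
\mathbb P\big(\Omega,\ U_2>2\eta\mu_r\big)\le L\log^2p/(q\eta^2).
\end{equation}

On $\Omega$, the ratios $J^{(k)}(k+j)^2/w_{k+j}$ are bounded by a fixed power of $p$, by (\ref{crude}). Since $\sum_{|j|_\infty\ge q}\phi(j)$ decays faster than any power of $p$, we have $U_3\le\eta$ on $\Omega$ for large $p$.

There are at most $1/\eta$ values of $r$. The sum of (\ref{u1}) and (\ref{u2}) over these values is $O(p^{-1/60})$, which concludes the proof.
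\end{proof}

\subsection{Proof of Proposition \ref{pup}}

Let $g^{[m]}\in1+V_m$ be the Fourier truncation of $g_0$ to $m\cup\{0\}$, and put $g^\circ=g^{[m^\circ]}$. Under $(\mathbb H_0)$, $g^\circ/g_0\to1$ uniformly.

\begin{proof}[Proof of (i)]
We have $\gamma(\widehat\theta_{m^\circ})\le\gamma(g^\circ)=(1+o(1))\av{wg_0}\to1$. The matching lower bound is given by Theorem \ref{tlow}. For $\sat$, the minimizer is $g=(g_0/w)/\av{g_0/w}$, so that $\gamma(\widehat\theta_{\sat})=1/\av{g_0/w}$. By the weak law of large numbers with bounded coefficients, $\av{g_0/w}\to n/(n-1)$ if $n\ge2$. If $n=1$, truncating $1/w$ shows that $\av{g_0/w}\to\infty$. In both cases, $\gamma(\widehat\theta_{\sat})\to1-1/n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $m$ be the disc obtained by decreasing the radius of $m(a)$ by $\sqrt p$. Let $P$ be the projection on the functions on $\Lambda$ with spectrum in $m\cup\{0\}$, so that $P_{kk}\to a$. Let $\bar w$ have law $\mathcal G_n$, and let $\psi$ be a Lipschitz function with $\E\psi(\bar w)=1$. We put $Z=P\psi(w)$.

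We first make $Z$ nonnegative. Let $\ell$ be the integer part of half the radius of $m$, and let
\[\varphi(k)=\Big|\ell^{-2}\sum_{x\in\{1,\dots,\ell\}^2}e^{2\iota\pi k\cdot x/p}\Big|^2 .\]
This kernel has spectrum in $m\cup\{0\}$, with $\varphi(0)=1$ and $\sum_k\varphi(k)=p^2/\ell^2\le L/a$. Let $Z_-$ be the negative part of $Z$. The function $F=Z+\sum_j\varphi(\cdot-j)Z_-(j)$ is even and satisfies $F\ge\max(Z,0)$. So $g^\circ F/\av{g^\circ F}$ is a nonnegative element of $1+V_{m(a)}$. By the inequalities of Minkowski, H\"older and Young, when $\av{g_0Z}>0$,
\begin{equation}\label{comp}
\gamma(\widehat\theta_{m(a)})^{1/2}\le(1+o(1))\,\frac{\av{g_0wZ^2}^{1/2}+La^{-1}\|w\|_2^{1/2}\|Z_-\|_4}{\av{g_0Z}} .
\end{equation}

The norm $\|w\|_2$ converges to a constant. By (\ref{whittle}), the moments of the $Z_k$ are bounded. Since $P$ is a contraction, each of $\av{g_0Z}$, $\av{g_0wZ^2}$ and $\av{Z_-^4}$ has a gradient in $w$ of squared norm at most $Lp^{-2}\av{1+w^6+Z^6}$. Passing to the underlying Gaussian variables multiplies this bound by at most $4\max_ku_k$. The Gaussian Poincar\'e inequality $\var(S)\le\E|\nabla S|^2$ then shows that the three variances are $O(p^{-2}\log p)$. It remains to estimate the means.

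The entry $P_{kj}$ depends only on $k-j$, and $\sum_kP_{kj}^2\le1$. Hence, except for $O(p)$ values of $k$, the entry $P_{k,-k}$ and the entries $P_{kj}$ at the real frequencies $j$ are at most $p^{-1/2}$ in modulus. The exceptional values of $k$ are negligible in the averages. For the others,
\[Z_k=1-a+a\psi(w_k)+Z_k'+o(1)\]
uniformly in every moment norm. Here $Z'_k$ is centered and independent of $w_k$. Its variance tends to $a(1-a)\var\psi(\bar w)$, because $\frac12\sum_j(P_{kj}+P_{k,-j})^2=P_{kk}+P_{k,-k}$. Consequently, $\av{g_0Z}\to1$ and
\[\av{g_0wZ^2}\to e(a):=\E\big[\bar w\,(1-a+a\psi(\bar w))^2\big]+a(1-a)\var\psi(\bar w).\]

For small $a$, take $\psi(w)=2-w$. Then $e(a)=1-a/n+2a^2/n^2$. From $Z_-\le(Z-1)^6$ and (\ref{whittle}), we get $\|Z_-\|_4\le La^3+o_P(1)$. So (\ref{comp}) gives $H(m(a))\le La^2+o_P(1)$.

For $a$ close to one, take $\psi(w)=c_t/(w\vee t)$ with $c_t=1/\E[1/(\bar w\vee t)]$. As $t\to0$, $c_t$ tends to $1-1/n$. Fix $t$ with $c_t<1-1/n+\epsilon/(4n)$. From $Z_-\le|(I-P)\psi(w)|$ and (\ref{whittle}), we get $\|Z_-\|_4\le L(t)\sqrt{1-a}+o_P(1)$. As $a\to1$, $e(a)$ tends to $\E[\bar w\psi(\bar w)^2]\le c_t$. The result follows again from (\ref{comp}).
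\end{proof}

\subsection{Proofs of Theorems \ref{tfull} and \ref{ttrunc}}

Write $N=2\lambda$. The model $\widehat m(N)$ minimizes
\[\Psi_\lambda(m)=H(m)+(\lambda-1)a_m .\]
Suppose that $m'\subset m\subset m''$ belong to $\M$ and that $H(m)>H(m')\vee H(m'')$. Then $m$ is never selected, since $m'$ does better when $\lambda\ge1$ and $m''$ does better when $\lambda\le1$. By Theorem \ref{tlow}, w.h.p.\ $\min_mH(m)\ge-o(1)$, and $H(m)$ exceeds a positive constant as long as $a_m$ stays in a fixed compact subset of $(0,1)$.

\begin{proof}[Proof of Theorem \ref{tfull}]
Take $m'=m^\circ$ and $m''=\sat$. By Proposition \ref{pup}(i), w.h.p.\ no model with $a_m\in[\tau,1-\tau]$ is ever selected. If $\lambda\le1-\tau$ and $a_m<\tau$, then $\Psi_\lambda(m)-\Psi_\lambda(\sat)\ge\tau/2-o_P(1)$. If $\lambda\ge1+\tau$ and $a_m>1-\tau$, then $\Psi_\lambda(m)-\Psi_\lambda(m^\circ)\ge\tau/2-o_P(1)$. Both bounds are uniform. So w.h.p.\ $a_{\widehat m(N)}$ crosses $[\tau,1-\tau]$ in one jump, at some $\lambda\in[1-\tau,1+\tau]$. This jump exceeds $1/2$, while the others are at most $\tau+o(1)$.
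\end{proof}

\begin{proof}[Proof of Theorem \ref{ttrunc}]
(i) By Proposition \ref{pup}(ii), there is $a'<a$ with $H(m(a'))\le\tau a'/2$ w.h.p. Comparing $\widehat m(N)$ with $m(a')$ gives
\[(1-\lambda)\big(a_{m(a')}-a_{\widehat m(N)}\big)\le\tau a'/2+o(1).\]
Hence $a_{\widehat m(N)}\ge a'/3$ for all $\lambda\le1-\tau$. Next, there is $\kappa>0$ such that w.h.p.\ $H(m)\ge\kappa$ whenever $a_m\in[\tau,a]$. For these models and $\lambda\ge1-\kappa/2$, we have $\Psi_\lambda(m)-\Psi_\lambda(m^\circ)\ge\kappa/2-o_P(1)$. We take $c=(a'/3)\wedge(\kappa/2)$.

(ii) There is $\kappa\in(0,1/32)$, not depending on $a$, such that w.h.p.\ $H(m)\ge\kappa$ whenever $a_m\in[1/4,3/4]$. Let $a>7/8$ be close enough to one that $H(m(a))\le\kappa/2$ w.h.p. Taking $m'=m^\circ$ and $m''=m(a)$ shows that these models are never selected. If $\lambda\le3/4$ and $a_m<1/4$, then $\Psi_\lambda(m)-\Psi_\lambda(m(a))\ge1/8-\kappa>0$ w.h.p. Together with (i) for $\tau=1/4$, this shows that $a_{\widehat m(N)}$ crosses $[1/4,3/4]$ in one jump, at some $\lambda\in[3/4,1-c]$. This jump exceeds $1/2$, so it is the largest.
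\end{proof}

\subsection{Proof of Theorem \ref{teff}}

For the small models we follow the scheme of Shibata \cite{Sh}. Theorem \ref{tlow} excludes the large ones.

Put $(F,G)=\av{FG/g_0}$ and let $\|\cdot\|$ be the associated norm, which is equivalent to $\|\cdot\|_2$. The loss of $g$ is $\|g-g_0\|^2$. Let $g_m$ be the projection of $g_0$ on $1+V_m$ for this norm, so that $B_m=\|g_m-g_0\|^2$. With $\xi=g_0(1-w)$, every $g$ with $\av g=1$ satisfies
\begin{equation}\label{expand}
\gamma(g)-\gamma(g_0)=-2(\xi,g-g_0)+\av{w(g-g_0)^2/g_0}.
\end{equation}
For the disc $m$ of radius $r$, we have $\|g^{[m]}-g_0\|_\infty\le Lr^{-s}$. Taking $r=p^{1/(1+s)}$ gives $R^*\le Lp^{-2s/(1+s)}$. Since $\theta^\infty$ has infinite support, $B_m$ stays away from zero when $d_m$ is bounded. Therefore
\begin{equation}\label{rstar}
p^2R^*\to\infty\qquad\text{and}\qquad pR^*\log^4p\to0 .
\end{equation}
Fix $c\in(0,1/20)$ with $s(1-c/2)>1$, and let $\overline m$ be the disc of radius $p^{1-c/2}$. We call $m$ \emph{good} if $R_m\le R^*\log^4p$. By (\ref{rstar}), good models are contained in $\overline m$.

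\begin{lemma}\label{lsmall}
Let $\check g_m$ minimize $\gamma$ over $1+V_m$, without the sign constraint. Uniformly over $m\subset\overline m$, we have $(\xi,g_m-g_0)=o_P(R_m)$ and
\[\|\check g_m-g_0\|^2=R_m+o_P(R_m),\qquad\gamma(\check g_m)-\gamma(g_0)=B_m-a_m/n+o_P(R_m).\]
Uniformly over good $m$, we have $\|g_m-g_0\|_\infty=o(1)$ and $\|\check g_m-g_0\|_\infty=o_P(1)$.
\end{lemma}

\begin{lemma}\label{llarge}
W.h.p., $l(\widehat\theta_m,\theta)\ge R^*$ for all $m\in\M_1$ that are not good.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{teff}]
By Lemma \ref{lsmall}, w.h.p.\ $\check g_m$ is positive for all good $m$, and so it corresponds to $\widehat\theta_m$. The two lemmas then give $\min_ml(\widehat\theta_m,\theta)=(1+o_P(1))R^*$.

The model $\widehat m$ minimizes $\mathrm{crit}(m)=\gamma(\widehat\theta_m)-\gamma(g_0)+\lambda a_m/n$. Put $R_m^\lambda=B_m+(\lambda-1)a_m/n$, which is w.h.p.\ of the same order as $R_m$. Uniformly over $m\subset\overline m$, Lemma \ref{lsmall} gives $\mathrm{crit}(m)\ge(1+o_P(1))R^\lambda_m$, with equality for good $m$. The other models satisfy $a_m\ge p^{-c}$. As $\gamma(g_0)=1+O_P(1/p)$ and $c<1/20$, Theorem \ref{tlow} shows that w.h.p.\ their criterion exceeds $p^{-c}/L$. This is much larger than $R^*$.

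The minimizers of $R_m^\lambda$ are good. Hence $R^\lambda_{\widehat m}\le(1+o_P(1))\min_mR_m^\lambda$. In particular $\widehat m$ is good w.h.p., and its loss is $(1+o_P(1))R_{\widehat m}$. Finally, if $\M=\M_1$, then $\widetilde\theta$ corresponds to $\lambda=\Nmin$, which tends to $2$ by Theorem \ref{tfull}. This proves (\ref{eff}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lsmall}]
We shall use that $\|v\|_\infty\le L\sqrt{d_m}\|v\|$ for $v\in V_m$.

\emph{The quadratic term.} Let $(f_i)$ be an orthonormal basis of $V_{\overline m}$ for $(\cdot,\cdot)$, and let $b_k=(f_i(k))_i/(p\sqrt{g_0(k)})$. Then $\sum_kb_kb_k^T=I$ and $|b_k|^2\le Lp^{-c}$. For $0<t\le1$, the subexponential matrix Bernstein inequality (\cite{Tr}, Theorem 6.2) gives
\[\mathbb P\Big(\Big\|\sum_k(u_k-1)b_kb_k^T\Big\|_{\mathrm{op}}>t\Big)\le2d_{\overline m}\exp(-t^2p^c/L).\]
So $\av{wv^2/g_0}=(1+o_P(1))\|v\|^2$ uniformly over $v\in V_{\overline m}$. Since $\|g^{[\overline m]}-g_0\|_\infty=o(1/p)$, we get, uniformly over $g\in1+V_{\overline m}$,
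\begin{equation}\label{quad}
\av{w(g-g_0)^2/g_0}=\|g-g_0\|^2+o_P(1)\big(\|g-g_0\|^2+p^{-2}\big).
\end{equation}

\emph{The linear term.} Let $m\subset\overline m$ and let $\Pi_m$ be the projection on $V_m$ for $(\cdot,\cdot)$. Put $c_x(k)=\sqrt2\cos(2\pi k\cdot x/p)$. When $x$ runs over one point of each pair $\{x,-x\}\subset m$, these functions form an orthonormal basis of $V_m$ for $\|\cdot\|_2$. If $(f_i)$ now denotes an orthonormal basis of $V_m$ for $(\cdot,\cdot)$, then $\|\Pi_m\xi\|^2=\sum_i\av{(1-u)f_i}^2$. Hence
\[\E\|\Pi_m\xi\|^2=\frac2{np^2}\sum_i\av{f_i^2}=\frac2{np^2}\sum_x\|\Pi_m(g_0c_x)\|^2 .\]
We have $\|g_0c_x\|^2=1-\theta[2x]$ and $g_0c_x=c_x-\sum_y\theta[y]c_{x+y}$. So the squared distance from $g_0c_x$ to $V_m$ is at most $L\sum_{y:\,x+y\notin m}\theta[y]^2$. For each $y$, at most $L|y|_t\sqrt{d_m}$ points $x\in m$ satisfy $x+y\notin m$. It follows that
\[\big|\E\|\Pi_m\xi\|^2-a_m/n\big|\le L\sqrt{d_m}/p^2,\]
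which is $o(R_m)$ uniformly, by (\ref{rstar}).

The quadratic form $\|\Pi_m\xi\|^2$ in $1-u$ has rank $d_m$ and operator norm at most $L/p^2$. By (\ref{whittle}), its fourth central moment is at most $Ld_m^2p^{-8}$. Likewise, $\E(\xi,g_m-g_0)^4\le LB_m^2p^{-4}$. Each of these two variables thus deviates from its mean by more than $\epsilon R_m$ with probability at most $L\epsilon^{-4}(p^2R_m)^{-2}$. The dimensions are distinct, so
\[\sum_m(p^2R_m)^{-2}\le\sum_{d\ge0}\max(2d/n,\,p^2R^*)^{-2}\to0 .\]
Hence $(\xi,g_m-g_0)=o_P(R_m)$ and $\|\Pi_m\xi\|^2=a_m/n+o_P(R_m)$, uniformly.

\emph{Conclusion.} By (\ref{expand}) and (\ref{quad}), uniformly over $m\subset\overline m$ and $v\in V_m$,
\[\gamma(g_m+v)-\gamma(g_0)=B_m-a_m/n+\|v-\Pi_m\xi\|^2+o_P(1)(R_m+\|v\|^2).\]
Comparing the minimizer with $v=\Pi_m\xi$ gives $\|\check g_m-g_m-\Pi_m\xi\|^2=o_P(R_m)$, and both expansions follow.

Finally, $\|g^{[m]}-g_0\|^2\le LB_m$ by the equivalence of the norms. So w.h.p., for $g=g_m$ and for $g=\check g_m$,
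\[\|g-g^{[m]}\|_\infty\le L\sqrt{d_mR_m}\le LpR_m .\]
For good $m$, this tends to zero by (\ref{rstar}). So does $\|g^{[m]}-g_0\|_\infty$, because the radii of the good models tend to infinity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{llarge}]
The claim is clear if $B_m\ge R^*$. We therefore consider the models that are not good and have $B_m<R^*$. For large $p$, they satisfy $a_m/n\ge R^*\log^4p/2$. In particular, $d_m\ge\log^4p$, and $m$ contains a minimizer $m^*$ of $R_m$.

Let $\zeta_m$ be the projection of $1-w$ on $V_m$ for $\|\cdot\|_2$. Then $\E\|\zeta_m\|_2^2=a_m/n$. By (\ref{whittle}), Bernstein's inequality and a union bound, w.h.p.\ all these models satisfy
\[\frac{a_m}{2n}\le\|\zeta_m\|_2^2\le\frac{2a_m}n,\qquad\|\zeta_m\|_\infty\le L\log p .\]
Let $t=c_1/\log p$, with $c_1>0$ a small enough constant. By Lemma \ref{lsmall}, w.h.p.\ $g_{m^*}+t\zeta_m\ge0$ and $|(\xi,g_{m^*}-g_0)|\le R^*$. Using (\ref{expand}) and $\max w\le L\log p$, we get
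\[\gamma(\widehat\theta_m)-\gamma(g_0)\le-2t\|\zeta_m\|_2^2+L\log p\,\big(R^*+t^2\|\zeta_m\|_2^2\big)\le-\frac{a_m}{L\log p}.\]
On the other hand, let $\widehat g_m$ correspond to $\widehat\theta_m$. Since $\widehat g_m-g_{m^*}\in V_m$, dropping the last term of (\ref{expand}) gives
\[\gamma(\widehat\theta_m)-\gamma(g_0)\ge-2R^*-2\|\zeta_m\|_2\,\|\widehat g_m-g_{m^*}\|_2 .\]
The two bounds imply $\|\widehat g_m-g_{m^*}\|^2\ge a_m/(L\log^2p)\ge R^*\log^2p/L$. As $\|g_{m^*}-g_0\|^2\le R^*$, the lemma follows.
\end{proof}

\end{document}
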